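\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Limits of Identification in First-Price Auctions\\ with Entry Costs and Truncated Transaction Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider first-price auctions in which symmetric, risk-neutral bidders with independent private values decide whether to pay an entry cost after learning their values. Qi (2025) shows that the prices of completed sales, observed at two or more known numbers of potential bidders, leave a finite identified set. I determine how far this result can be improved. For every pair of bidder counts $2\le N_1<N_2$ and every $\Lambda>1$, I construct two structures that generate the same price distributions at both counts, although one entry cost is $\Lambda$ times the other. The identified set never has a third element, and three counts always point identify entry costs and the value distribution above the lowest entry threshold. These upper bounds assume a common value distribution with a continuous positive density on a compact interval, but they allow the entry cost and the reserve price to vary with the count. Without entry costs, two counts suffice if the binding reserve is nondecreasing in the count, and can fail if it decreases.
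\end{abstract}

\section{Introduction}

Variation in the number of bidders is a standard source of identification in auctions. Under independent private values, the bid distribution at one level of competition reveals the value distribution of risk-neutral bidders \citep{gpv2000,ah2002}. A second level supplies enough restrictions to recover even a nonparametric utility function \citep{gpv2009}.

Many datasets, however, record only the auctions that end in a sale. If a reserve price or an entry cost screens out some bidders, the probability of a sale becomes an additional unknown. \citet{qi2025} classifies the information structures under which the value distribution can still be recovered. With a constant reserve price, first-price transaction prices at two known numbers of potential bidders (two \emph{counts}) give point identification. With a constant entry cost, Theorem 8 of that paper gives only a finite identified set.

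The proof of that theorem uses two equations, one from each end of the price support. The model also requires the value functions recovered at the two counts to agree on an entire interval. Since there are only two unknown thresholds, one might expect this continuum of unused restrictions to eliminate every false solution.

My main result is that it does not. For every pair of counts $2\le N_1<N_2$ and every $\Lambda>1$, there are two structures that satisfy all the assumptions of Qi's theorem, generate exactly the same price distributions, and have entry costs $c$ and $\Lambda c$ (Theorem \ref{th:example}). Two counts therefore do not always determine the entry cost, even up to a constant factor.

I also prove matching upper bounds. With two counts the identified set has at most two elements, and with three counts it is a singleton (Theorem \ref{th:upper}). Both bounds keep Qi's assumptions on the value distribution, including its invariance across counts. Neither needs the entry cost or the reserve price to be the same at different counts. When both are constant and the cost is positive, a second element can exist only if the larger count has the \emph{lower} probability of a sale (Theorem \ref{th:when}).

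The same construction shows how far the constant-reserve assumption can be relaxed. Without entry costs, two counts suffice whenever the reserve is nondecreasing in the count. If it decreases, the probability of a sale can be ambiguous by an arbitrarily large factor (Theorem \ref{th:reserve}). Finally, a short separate argument shows that the other finite identified set in Qi's classification, which concerns second-price auctions, is a singleton (Theorem \ref{th:second}). Table \ref{tab:summary} collects the first-price results.

\begin{table}[ht]
\centering
\caption{Largest Possible Size of the Identified Set in First-Price Auctions}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
Source of truncation & Counts & \citet{qi2025} & This paper\\
\midrule
Constant entry cost and reserve & $2$ & Finite & $2$\\
 & $\ge3$ & Finite & $1$\\
\midrule
Entry cost and reserve depend on $N$ & $2$ & Not covered & $2$\\
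 & $\ge3$ & Not covered & $1$\\
\midrule
Reserve only, nondecreasing in $N$ & $2$ & $1$ if constant & $1$\\
Reserve only, decreasing in $N$ & $2$ & Not covered & $2$\\
\bottomrule
\end{tabular}
\end{table}

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 gives the general upper bounds. Sections 5 and 6 treat reserve prices and entry costs, and Section 7 closes the paper. The proofs are collected in the appendix.

\section{Related Literature}

Three lines of work are relevant. The first concerns truncated prices. The closest paper is \citet{qi2025}, from which I take the model and the question. It also contains two of my starting points: the family of structures that fit the data at a single count, and equation \eqref{eq:sale} below. \citet{sw2011} obtain identification under a binding reserve when the number of active bidders is observed. My first-price results do not use that number.

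The second line concerns entry. I use the model of \citet{samuelson1985}, whose equilibrium is also analyzed by \citet{mm2000}. \citet{msx2013}, \citet{xu2013} and \citet{gl2014} study testing, estimation and identification of entry models when participation is observed. \citet{mmx2025} point out that failed auctions are often missing from award files. They estimate a semiparametric entry model from successful auctions, for which they observe the bids. In my first-price setting only the price and the count are available.

The third line supplies methods. The inversion from bids to values is due to \citet{gpv2000}. Comparing two counts, and iterating the resulting map between quantiles, goes back to \citet{gpv2009}. \citet{guerreluo} use the relation between the highest value and the winning-bid density at its upper boundary to identify unobserved competition. Theorem \ref{th:upper} carries this boundary relation two derivatives further. The examples use classical tools: series solutions of linear functional equations \citep{kuczma1968}, a Riccati oscillation argument, and shooting in the manner of Wa\.zewski \citep[see][]{hartman1964}. I prove what is needed from each.

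\section{Model and Information Structures}

\subsection{Motivating Example}

Suppose there are two potential bidders and no reserve, and the price in completed first-price sales is uniform on $[0,1]$. Pick any sale probability $s\in(0,1)$. These prices arise if types $\alpha\ge\sqrt{1-s}$ enter, have values $(3\alpha^2-1+s)/s$, and bid $(\alpha^2-1+s)/s$, with entry cost $2(1-s)^{3/2}/s$. Table \ref{tab:example} lists three members of this family.

\begin{table}[ht]
\centering
\caption{Three structures with the same prices at $N=2$}
\label{tab:example}
\begin{tabular}{cccc}
\toprule
Sale probability & Entry threshold & Highest value & Entry cost\\
\midrule
$8/9$ & $1/3$ & $13/4$ & $1/12$\\
$3/4$ & $1/2$ & $11/3$ & $1/3$\\
$5/9$ & $2/3$ & $23/5$ & $16/15$\\
\bottomrule
\end{tabular}
\end{table}

Each count thus produces a one-parameter curve of candidate value functions, and all the curves pass through the truth. The question is whether they can meet a second time.

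\subsection{Observables and Information Structures}

Let $\mathcal N$ be a finite set of counts, each at least two. In an auction with count $N$, there are $N$ risk-neutral potential bidders with independent private values drawn from $F$. Each knows her value, the count, the reserve $R_N$ and the entry cost $c_N$. She decides whether to enter and what to bid without seeing the decisions of her rivals. Write $V=F^{-1}$. A \emph{structure} is a collection $S=(V,(R_N,c_N)_{N\in\mathcal N})$ satisfying the following conditions.

\medskip
\noindent\textbf{Assumption T:}

\textit{(i) $F$ does not depend on $N$. It has a continuous, strictly positive density on its support $[\underline v,\bar v]\subset[0,\infty)$.}

\textit{(ii) For each $N$, $0\le c_N<\bar v-R_N$. If $c_N=0$, then $R_N>\underline v$.}

\textit{(iii) Bidders follow the symmetric equilibrium with strictly increasing bids.}
\medskip

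\noindent The entry-cost model of \citet{qi2025} is the following special case.

\medskip
\noindent\textbf{Assumption E:} \textit{Assumption T holds with $R_N=R$ and $c_N=c>0$ for all $N$.}
\medskip

Except in Section 5.2, the format is first-price. For each $N\in\mathcal N$, the econometrician knows the quantile function $T_N$ of the transaction price conditional on a sale. Two structures are \emph{observationally equivalent} if they generate the same $T_N$ for every $N\in\mathcal N$.\footnote{The frequencies of the counts among recorded sales add nothing, because the distribution of $N$ over all auctions is unknown and can be chosen to match them.}

\subsection{Screening and Quantile Representation}

The equilibrium is described in Lemma 1 of \citet{qi2025} for $c_N>0$ and in \citet{rs1981} for $c_N=0$. A bidder of type $\alpha$ enters if $\alpha\ge\alpha_N^*$, where $\alpha_N^*$ is the unique solution in $(0,1)$ of
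\begin{equation}\label{eq:entry}
[V(\alpha_N^*)-R_N](\alpha_N^*)^{N-1}=c_N .
\end{equation}
Her bid $b_N(\alpha)$ is determined by
\begin{equation}\label{eq:foc}
b_N(\alpha)+\frac{\alpha\, b_N'(\alpha)}{N-1}=V(\alpha),\qquad b_N(\alpha_N^*)=R_N .
\end{equation}
The probability of a sale is $s_N=1-(\alpha_N^*)^N$. The highest type has distribution function $\alpha^N$, so
\begin{equation}\label{eq:price}
b_N(\alpha)=T_N\!\left(1-\frac{1-\alpha^N}{s_N}\right),\qquad \alpha\in[\alpha_N^*,1].
\end{equation}

The reserve $R_N=T_N(0)$ is observed, and values of types that never enter cannot be learned. The parameter of interest therefore consists of $(\alpha_N^*,c_N)_{N\in\mathcal N}$ and the restriction of $V$ to $[\min_N\alpha_N^*,1]$. The \emph{identified set} is the set of its values over all structures that satisfy the maintained assumption and generate the data. The first lemma reduces this set to a set of numbers.

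\begin{lemma}\label{lem:scalar}
Under Assumption T, $T_N$ is twice continuously differentiable, $T_N'(1)>0$, and
\begin{equation}\label{eq:sale}
s_N=\frac{N\,T_N'(1)}{(N-1)\,[\bar v-T_N(1)]}.
\end{equation}
Each element of the identified set is determined by its highest value $\bar v$. Moreover, $V'(1)=Q_N(\bar v)$, where
\[
Q_N(z)=(2N-1)[z-T_N(1)]+(N-1)\frac{T_N''(1)}{T_N'(1)^2}\,[z-T_N(1)]^2 .
\]
\end{lemma}

\section{Identification with Unrestricted Screening Thresholds}

I begin with bounds that require no relation among the thresholds at different counts.

\begin{theorem}\label{th:upper}
Consider first-price auctions under Assumption T.

(i) If $\mathcal N$ has two elements, the identified set has at most two elements.

(ii) If $\mathcal N$ has at least three elements, then every $\alpha_N^*$, every $c_N$, and $V(\alpha)$ for $\alpha\ge\min_N\alpha_N^*$ are point identified.
\end{theorem}

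For part (i), the highest value must solve $Q_{N_1}(z)=Q_{N_2}(z)$, an equation of degree at most two with observed coefficients. The equation is never vacuous, because $Q_N$ has discriminant $(2N-1)^2$ whatever the data.

Part (ii) holds for every structure, without a genericity condition. Its proof needs one more derivative of $V$ than Assumption T provides. That derivative is obtained from the hypothesis to be refuted: if two distinct elements fit the same prices at two counts, their value functions must be twice differentiable near the top. The second derivatives then turn out to be incompatible with a third count.

Since part (ii) recovers each $c_N$ separately, constancy of the entry cost becomes a testable restriction when three counts are available.

\section{Identification with Binding Reserve Prices}

In this section there are no entry costs.

\subsection{Observed Number of Potential Bidders}

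Theorem 3 of \citet{qi2025} obtains point identification from two counts when the reserve is the same at both. A seller may instead adjust the reserve to the level of competition. The direction of the adjustment matters.

\begin{theorem}\label{th:reserve}
Consider first-price auctions under Assumption T with $\mathcal N=\{N_1,N_2\}$, $2\le N_1<N_2$, and $c_{N_1}=c_{N_2}=0$.

(i) If $R_{N_1}\le R_{N_2}$, the identified set is a singleton.

(ii) For every such pair of counts and every $\Lambda>1$, there are observationally equivalent structures $S$ and $\wt S$ with $R_{N_1}>R_{N_2}$ and $s_N>\Lambda\wt s_N$ at both counts. At each count and each price above the reserve in the support, the winner's surplus under $\wt S$ is more than $\Lambda$ times her surplus under $S$.
\end{theorem}

\subsection{Unobserved Number of Potential Bidders}

Theorem 5 of \citet{qi2025} concerns second-price auctions in which $N$ is unobserved, while the number of active bidders and the frequency of no sale are observed. It places the threshold among the roots of a polynomial. Only one root is admissible.

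\begin{theorem}\label{th:second}
Consider second-price auctions with truthful bidding, Assumption T(i), and a constant reserve $R\in(\underline v,\bar v)$. Suppose $N\ge1$ is bounded, independent of values and unobserved, with $\mathbb P(N\ge2)>0$. Suppose the price and the number of active bidders in each sale are observed, together with the frequency of no sale. Then $\alpha^*=F(R)$, the distribution of $N$, and $V(\alpha)$ for $\alpha\ge\alpha^*$ are point identified. In particular, $-\alpha^*/(1-\alpha^*)$ is the largest real root of the probability generating function of the number of active bidders.
\end{theorem}

\section{Identification with Entry Costs}

I now return to first-price auctions and impose Assumption E. A constant entry cost adds an equation that Theorem \ref{th:upper} does not use.

\subsection{Failure of Point Identification}

The additional equation does not rule out the second element, for any pair of counts.

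\begin{theorem}\label{th:example}
Let $2\le N_1<N_2$ be integers and let $\Lambda>1$. There are two structures $S$ and $\wt S$ that satisfy Assumption E for $\mathcal N=\{N_1,N_2\}$, with reserve and lowest value equal to zero, such that
\[
\wt T_{N_1}=T_{N_1},\qquad \wt T_{N_2}=T_{N_2},\qquad \wt c=\Lambda c .
\]
At each count, the probability of no sale under $\wt S$ is more than $\sqrt\Lambda$ times that under $S$.
\end{theorem}

By Theorem \ref{th:upper}, the identified set in these examples has exactly two elements. Taking $\Lambda>K^2$ also shows that, with two counts, no estimator is within a factor $K$ of the entry cost with probability tending to one under every structure.

The construction has three steps. First, I fix the ratios of the sale probabilities in the two structures. Equality of prices at both counts then becomes a linear functional equation for the markups, which I solve downward from the highest type. The solution need not give increasing value functions. The second step shows that it does so while the ratio of the markup at $N_1$ to the markup at $N_2$ stays in $[0,(2N_2-1)/(2N_1-1)]$. A shooting argument keeps the ratio in this range and brings it to $1/2$ at the desired threshold for $N_2$. Third, the types that enter only at $N_1$ are left free by the functional equation. I choose their values so that each structure has a single reserve and a single entry cost.

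The examples are special, and I do not claim that they are typical. The proof makes both entry costs small relative to the highest value, and it makes the two highest values close. The large discrepancies are in the ratios of the entry costs and of the no-sale probabilities.

\subsection{Restrictions on the Second Structure}

The next theorem shows when the failure can occur and how much a constant entry cost limits it.

\begin{theorem}\label{th:when}
Let Assumption E hold with $\mathcal N=\{N_1,N_2\}$ and $2\le N_1<N_2$. Suppose $S$ and $\wt S$ are observationally equivalent in first-price auctions and $V(1)<\wt V(1)$. Then
\[
s_{N_2}<s_{N_1},\qquad \wt s_{N_2}<\wt s_{N_1},\qquad 1<\frac{s_{N_1}}{\wt s_{N_1}}<\frac{N_1}{N_1-1}.
\]
Consequently, the identified set is a singleton whenever the true structure has $s_{N_2}\ge s_{N_1}$. This holds, in particular, if $R\ge\underline v$ and the true density is nonincreasing on $[R,\bar v]$.
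\end{theorem}

Ambiguity therefore requires that extra potential bidders discourage entry so strongly that a sale becomes less likely. The sufficient conditions in the theorem concern the true structure only. They need not be imposed on its competitors.

\section{Conclusion}

With a constant entry cost, the largest identified set left by first-price transaction prices at two counts has exactly two elements. This is true for every pair of counts, and the ratio of the two entry costs can be any number above one. Under Assumption T, a third count removes the ambiguity even when costs and reserves vary with competition.

These are results about identification. The upper bounds rely on derivatives of price quantile functions at an endpoint, and I have not determined the best rate at which the thresholds can be estimated. It also remains open how many counts are needed when bidders are risk averse.

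\newpage
\section*{Appendix}

Derivatives at the endpoint of an interval are one-sided.

\subsection*{Proof of Lemma \ref{lem:scalar}}

By Assumption T(i), $V$ is $C^1$ with $V'>0$. Equations \eqref{eq:entry} and \eqref{eq:foc} give
\[
\alpha^{N-1}[V(\alpha)-b_N(\alpha)]=c_N+\int_{\alpha_N^*}^{\alpha}u^{N-1}V'(u)\,du .
\]
Hence $b_N$ is $C^2$, and $V-b_N$ and $b_N'$ are positive on $(\alpha_N^*,1]$. By \eqref{eq:price}, $T_N$ is $C^2$ and $T_N'(1)>0$. Substituting \eqref{eq:price} into \eqref{eq:foc},
\begin{equation}\label{eq:invert}
V(\alpha)=T_N(u)+\frac{N\alpha^N}{(N-1)s_N}T_N'(u),\qquad u=1-\frac{1-\alpha^N}{s_N}.
\end{equation}
At $\alpha=1$ this is \eqref{eq:sale}. Thus $\bar v$ and the data determine $s_N$ and $\alpha_N^*$, then $V$ on $[\alpha_N^*,1]$ by \eqref{eq:invert}, and then $c_N$ by \eqref{eq:entry}. Differentiating \eqref{eq:invert} at $\alpha=1$,
\[
V'(1)=\frac{N(2N-1)}{(N-1)s_N}T_N'(1)+\frac{N^2}{(N-1)s_N^2}T_N''(1).
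\]
By \eqref{eq:sale}, the right side is $Q_N(\bar v)$. \hfill$\blacksquare$

\subsection*{Lemmas for Comparing Two Structures}

Fix a count $N$ and put $p=N-1$ and $k=2N-1$. I use the variable $t=-\log\alpha$, so that $t=0$ is the highest type. Write
\[
W(t)=V(e^{-t}),\quad w=-W',\quad B(t)=b_N(e^{-t}),\quad M=W-B,\quad t_N=-\log\alpha_N^* .
\]
The equilibrium conditions become
\begin{equation}\label{eq:eqm}
B'=-pM\ \text{ on }[0,t_N],\qquad B(t_N)=R_N,\qquad e^{-pt_N}M(t_N)=c_N .
\end{equation}
Conversely, suppose $V$ satisfies T(i) and \eqref{eq:eqm} holds with $t_N\in(0,\infty)$ and $c_N\ge0$. Then $c_N\le W(t_N)-R_N<\bar v-R_N$, and $R_N=W(t_N)>\underline v$ if $c_N=0$. So T(ii) holds, and $t_N$ and $B$ describe the equilibrium.

Call any $C^1$ functions $(W,B)$ with $B'=-p(W-B)$ a \emph{bidding pair} for $N$. No monotonicity is required. Every bidding pair satisfies
\begin{equation}\label{eq:pair}
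M'=pM-w,\qquad (e^{-pt}M)'=-e^{-pt}w,\qquad (e^{-pt}B)'=-pe^{-pt}W .
\end{equation}
For $\kappa>0$, define
\[
x=1+\kappa,\quad \rho(t)=1+\kappa e^{Nt},\quad \eps=1-\frac1\rho,\quad \ell(t)=\int_0^t\frac{du}{\rho(u)},\quad C=x\left(\frac{\rho}{x}\right)^{k/N}.
\]
Integration gives $e^{-N\ell(t)}=(e^{-Nt}+\kappa)/x$, so that
\begin{equation}\label{eq:ell}
1-e^{-N\ell(t)}=\frac{1-e^{-Nt}}{x},\qquad e^{N(t-\ell(t))}=\frac{\rho(t)}{x}.
\end{equation}
Bidding pairs $(W,B)$ on $[0,\tau]$ and $(\wt W,\wt B)$ on $[0,\ell(\tau)]$ are \emph{linked} if $\wt B\circ\ell=B$.

\begin{lemma}\label{lem:link}
(a) A bidding pair on either interval is linked to exactly one bidding pair on the other. Linked pairs satisfy
\begin{gather}
\wt M\circ\ell=\rho M,\qquad \wt W\circ\ell=B+\rho M=W+(\rho-1)M,\label{eq:level}\\
w=(1-\eps)^2\,\wt w\circ\ell+k\eps M .\label{eq:slope}
\end{gather}

(b) Two structures have $\wt T_N=T_N$ and $s_N=x\wt s_N$ if and only if $\wt t_N=\ell(t_N)$ and their bidding pairs for $N$ are linked on $[0,t_N]$. In that case $\wt c_N=C(t_N)c_N$.

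(c) Suppose $S$ and $\wt S$ are observationally equivalent and $\delta=\wt V(1)-V(1)>0$. Then (b) applies at each $N\in\mathcal N$ with $\kappa=\kappa_N=\delta/M(0)$, and $\kappa_N$ is strictly increasing in $N$.
\end{lemma}

\noindent\textit{Proof.} (a) Given $\wt B\circ\ell=B$, we have $\wt B'\circ\ell=\rho B'$. So, if one side is a bidding pair, the other is one exactly when $\wt M\circ\ell=\rho M$. This proves existence, uniqueness and \eqref{eq:level}. Put $D=(\rho-1)M$. Since $\rho'=N(\rho-1)$, \eqref{eq:pair} gives
\begin{equation}\label{eq:D}
D'=kD-(\rho-1)w .
\end{equation}
Differentiating $\wt W\circ\ell=W+D$ now yields
\begin{equation}\label{eq:slope2}
\wt w\circ\ell=\rho^2w-k\rho D,
\end{equation}
which is \eqref{eq:slope}.

(b) By \eqref{eq:ell}, $s_N=x\wt s_N$ is equivalent to $\wt t_N=\ell(t_N)$. When this holds, type $e^{-t}$ in $S$ and type $e^{-\ell(t)}$ in $\wt S$ give the same argument on the right side of \eqref{eq:price}. Hence $\wt T_N=T_N$ is equivalent to $\wt B\circ\ell=B$. Finally, by \eqref{eq:eqm}, \eqref{eq:level} and \eqref{eq:ell},
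\[
\wt c_N=\rho(t_N)e^{p(t_N-\ell(t_N))}c_N=C(t_N)c_N .
\]

(c) We have $M(0)=V(1)-T_N(1)$ and $\wt M(0)=M(0)+\delta$. So \eqref{eq:sale} gives $s_N/\wt s_N=1+\delta/M(0)$. Then $D(0)=\delta$, and \eqref{eq:slope2} at $t=0$ reads
\begin{equation}\label{eq:top}
k\delta=x\,w(0)-\wt w(0)/x .
\end{equation}
The right side is strictly increasing in $x$, so $\kappa_N$ is strictly increasing in $N$. \hfill$\blacksquare$

\medskip
For two counts $N_1<N_2$ and numbers $0<\kappa_1<\kappa_2$, a subscript $j$ refers to $(N_j,\kappa_j)$. Put
\[
d=N_2-N_1,\qquad \theta=x_1/x_2<1,\qquad \varphi=\ell_1^{-1}\circ\ell_2 .
\]
The ratio $(1+\kappa_1u)/(1+\kappa_2u)$ is decreasing in $u$, so $\rho_1/\rho_2\le\theta$. Thus $\ell_2<\ell_1$ on $(0,\infty)$, the map $\varphi$ is smooth on $[0,\infty)$, and
\[
\varphi(0)=0,\qquad \varphi(t)<t\ \text{ for }t>0,\qquad 0<\varphi'=\frac{\rho_1\circ\varphi}{\rho_2}\le\theta .
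\]
If the same $W$ and $\wt W$ belong to linked pairs for both counts, then \eqref{eq:slope} gives, with $Z=\wt w\circ\ell_1$,
\begin{equation}\label{eq:two}
w=(1-\eps_1)^2Z+k_1\eps_1M_1=(1-\eps_2)^2\,Z\circ\varphi+k_2\eps_2M_2 .
\end{equation}

\begin{lemma}\label{lem:reg}
Let $g,h\in C^1[0,\tau]$ with $|g|\le\theta$. A continuous function $f$ satisfying $f=h+g\cdot(f\circ\varphi)$ on $[0,\tau]$ is $C^1$.
\end{lemma}

\noindent\textit{Proof.} Let $\varphi^i$ be the $i$th iterate of $\varphi$. Since $f$ is bounded, iteration gives
\[
f=\sum_{i\ge0}(h\circ\varphi^i)\prod_{m=0}^{i-1}g\circ\varphi^m .
\]
Because $|(\varphi^i)'|\le1$, the $i$th term and its derivative are bounded by a constant times $(i+1)\theta^i$. The series therefore converges in $C^1$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:upper}}

(i) The identity $(Q_N')^2-2Q_NQ_N''=(2N-1)^2$ shows that $Q_{N_1}$ and $Q_{N_2}$ are different polynomials. Their difference has at most two roots. By Lemma \ref{lem:scalar}, every element of the identified set has its $\bar v$ among these roots and is determined by it.

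(ii) Suppose there are two distinct elements. By Lemma \ref{lem:scalar} their highest values differ. Label them so that $\delta>0$, and choose the unit of money so that $\delta=1$. Take counts $N_1<N_2<N_3$. Lemma \ref{lem:link}(c) gives $1<x_1<x_2<x_3$.

On $[0,\min\{t_1,t_2\}]$, equation \eqref{eq:two} can be written
\[
Z=\rho_1^2(k_2\eps_2M_2-k_1\eps_1M_1)+(\rho_1/\rho_2)^2\,Z\circ\varphi .
\]
Since $M_1$ and $M_2$ are $C^1$, Lemma \ref{lem:reg} shows that $Z$ is $C^1$. Hence $\wt w$ and $w$ are $C^1$ near zero.

Put $a=w(0)>0$ and $\wt a=\wt w(0)>0$. Differentiate \eqref{eq:slope2} at zero, using \eqref{eq:D}, $D(0)=1$ and $2N=k+1$. For each of the three counts,
\begin{equation}\label{eq:second}
\wt w'(0)=x^3w'(0)+(2k+1)x^2(x-1)a-\tfrac12k(k+1)x(x-1)-k^2x^2 .
\end{equation}
By \eqref{eq:top}, $k=K(x)$, where $K(x)=ax-\wt a/x$. Substitute this into \eqref{eq:second} and multiply by two. It follows that $x_1,x_2,x_3$ are zeros of
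\[
\Phi(x)=a^2x^4+\gamma_3x^3+a(2\wt a-1)x^2+\wt a(2a+1)x+\gamma_0+\frac{\wt a^2}{x},
\]
where $\gamma_3=a-3a^2+2w'(0)$ and $\gamma_0=-\wt a-3\wt a^2-2\wt w'(0)$. By two applications of Rolle's theorem, $(\Phi'/x^2)'$ vanishes somewhere in $(x_1,x_3)$. However,
\begin{align*}
x^4\left(\frac{\Phi'(x)}{x^2}\right)'
&=4a^2x^4-2a(2\wt a-1)x^2-2\wt a(2a+1)x+\frac{4\wt a^2}{x}\\
&=4x^2K(x)^2+2xK(x)+\wt a(x-1)[4K(x)-2].
\end{align*}
On $[x_1,x_3]$ we have $x>1$ and $K(x)\ge K(x_1)=2N_1-1\ge3$. The last expression is therefore positive, a contradiction. \hfill$\blacksquare$

\subsection*{Lemmas for Constructing the Examples}

Fix $2\le N_1<N_2$. The next lemma solves the conditions for equal prices while ignoring monotonicity and entry.

\begin{lemma}\label{lem:solve}
Let $0<\kappa_1<\kappa_2$. There are bidding pairs $(W,B_1)$ for $N_1$ and $(W,B_2)$ for $N_2$ on $[0,\infty)$, with $M_j(0)=1/\kappa_j$, and a $C^1$ function $\wt W$ on $[0,\ell_1(\infty))$ such that
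\begin{equation}\label{eq:common}
\wt W\circ\ell_j=B_j+\rho_jM_j,\qquad j=1,2 .
\end{equation}
The functions $M_1,M_2$ depend continuously on $(\kappa_1,\kappa_2)$, uniformly on bounded intervals.
\end{lemma}

\noindent\textit{Proof.} Consider the following system for $(H,M_2)$, where $\varphi$ stands for $\varphi(t)$:
\begin{gather}
H'=p_1H-dM_2,\qquad H(0)=\frac1{\kappa_1}-\frac1{\kappa_2},\label{eq:H}\\
\rho_2(t)M_2(t)=\rho_1(\varphi)M_2(\varphi)+[\rho_1(\varphi)-1]H(\varphi)+p_2\int_{\varphi}^{t}M_2(u)\,du .\label{eq:main}
\end{gather}
Solve \eqref{eq:H} for $H$ by variation of constants and substitute into \eqref{eq:main}. On any interval $[0,\tau]$ this gives an equation $M_2=\mathcal TM_2$, where $\mathcal T$ maps $C[0,\tau]$ to itself and, for some constant $A$,
\[
|\mathcal Tf-\mathcal Tg|(t)\le\theta\,|f-g|(\varphi(t))+A\int_0^t|f-g| .
\]
In the norm $\sup_te^{-Lt}|f(t)|$, its Lipschitz constant is at most $\theta+A/L$, which is below one for large $L$. So there is a unique continuous solution on each $[0,\tau]$, and hence on $[0,\infty)$. The contraction is locally uniform in $(\kappa_1,\kappa_2)$, and $\mathcal Tf$ is continuous in these parameters for each fixed $f$. The fixed point is therefore continuous in them, and so is $H$. Lemma \ref{lem:reg}, with $g=\varphi'$, shows that $M_2$ is $C^1$. Setting $t=0$ in \eqref{eq:main} gives $M_2(0)=1/\kappa_2$.

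Define
\[
M_1=M_2+H,\qquad B_2(t)=-p_2\int_0^tM_2,\qquad B_1=B_2-H,\qquad W=B_2+M_2=B_1+M_1 .
\]
By \eqref{eq:H}, $B_1'=-p_1M_1$, so both pairs are bidding pairs. Define $\wt W$ by \eqref{eq:common} for $j=1$. Then, by \eqref{eq:main},
\[
\wt W(\ell_2(t))=B_2(\varphi)-H(\varphi)+\rho_1(\varphi)[M_2(\varphi)+H(\varphi)]=B_2(t)+\rho_2(t)M_2(t),
\]
which is \eqref{eq:common} for $j=2$. \hfill$\blacksquare$

\medskip
The next three lemmas refer to this solution. With $\wt B_j=B_j\circ\ell_j^{-1}$, the pair $(\wt W,\wt B_j)$ is linked to $(W,B_j)$, so \eqref{eq:two} holds. Put
\[
Y=k_2/k_1>1,\qquad y=M_1/M_2,
\]
and note that $y(0)=\kappa_2/\kappa_1$.

\begin{lemma}\label{lem:cone}
Let $\tau\ge0$.

(a) If $M_1\ge0$ on $[0,\varphi(\tau)]$, then $M_2>0$ on $[0,\tau]$.

(b) Suppose $0\le M_1\le YM_2$ on $[0,\tau]$. Then on this interval $M_2$, $w$ and $Z=\wt w\circ\ell_1$ are positive and $M_2'<0$. Moreover, on this interval $y'>0$ wherever $y=Y$, and $y'<0$ wherever $y\le1$.
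\end{lemma}

\noindent\textit{Proof.} (a) Equation \eqref{eq:main} can be written
\[
\rho_2(t)M_2(t)=M_2(\varphi)+[\rho_1(\varphi)-1]M_1(\varphi)+p_2\int_\varphi^tM_2 .
\]
At a first zero $t\in(0,\tau]$ of $M_2$, the right side would be positive because $\varphi(t)<t$.

(b) By (a), $M_2>0$. Put $\beta=k_2/2=p_2+\frac12$, so that $k_1M_1\le2\beta M_2$. I claim that
\begin{equation}\label{eq:inv}
w>\beta M_2\quad\text{and}\quad Z>\beta M_2\qquad\text{on }[0,\tau].
\end{equation}
Both inequalities hold at any $t\in[0,\tau]$ where $Z(\varphi(t))>\beta M_2(t)$. Indeed, at such a point \eqref{eq:two} gives
\begin{gather*}
w>\beta M_2[(1-\eps_2)^2+2\eps_2]=\beta M_2(1+\eps_2^2),\\
(1-\eps_1)^2Z=w-k_1\eps_1M_1>\beta M_2(1+\eps_2^2-2\eps_1)>\beta M_2(1-\eps_1)^2,
\end{gather*}
where the last step uses $\eps_2>\eps_1>0$.

At $t=0$, equation \eqref{eq:two} gives
\[
(\eps_2-\eps_1)(2-\eps_1-\eps_2)Z=k_2\eps_2M_2-k_1\eps_1M_1\ge2\beta(\eps_2-\eps_1)M_2 .
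\]
So $Z(0)>\beta M_2(0)$, and \eqref{eq:inv} holds at zero. Suppose it first fails at some $t>0$. On $[0,t)$ we have $M_2'=p_2M_2-w<0$. Hence $Z(\varphi(t))>\beta M_2(\varphi(t))>\beta M_2(t)$, so \eqref{eq:inv} holds at $t$ after all. This proves \eqref{eq:inv}, and with it $M_2'<0$.

Finally, \eqref{eq:pair} gives
\[
y'=-d\,y+(y-1)\frac{w}{M_2}.
\]
This is negative when $0\le y\le1$. When $y=Y$ it is positive, because $w/M_2>\beta$ and $(Y-1)\beta=d\,Y$. \hfill$\blacksquare$

\begin{lemma}\label{lem:exit}
Fix $\kappa_2>0$ and $\tau>0$. For every $\kappa_1<\kappa_2$ close enough to $\kappa_2$, there is $t_0\in(0,\tau)$ such that $0<M_1<YM_2$ on $[0,t_0)$ and $M_1(t_0)=0$.
\end{lemma}

\noindent\textit{Proof.} Put $\eta=d/(4p_1)$. Since $Y-1=2d/(2p_1+1)$, we have $1+\eta<Y$. Decreasing $\tau$ if necessary, assume $e^{d\tau}<1+\eta$. Put $\eps_0=\kappa_2/x_2$ and $\omega=\eps_1e^{-p_2\ell_1}$.

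I first specify how close $\kappa_1$ must be. The functions $\varphi$ and $\omega$ are also defined at $\kappa_1=\kappa_2$. In that case $\omega(0)=\eps_0$ and $x_2\ell_j(t)=t-N_j\eps_0t^2/2+O(t^3)$, so
\[
\varphi^{-1}(u)-u=\tfrac12d\,\eps_0u^2+O(u^3).
\]
Hence there is $u_0>0$ such that, at $\kappa_1=\kappa_2$, we have $u_0<\varphi(\tau)$ and
\begin{equation}\label{eq:window}
\varphi^{-1}(u)-u<\tfrac34d\,\eps_0u^2,\qquad \omega(u)>\tfrac12\eps_0\qquad\text{for }u\in I=[e^{-7}u_0,u_0].
\end{equation}
By continuity and compactness of $I$, these strict inequalities persist for $\kappa_1$ near $\kappa_2$. Take any such $\kappa_1<\kappa_2$ that also satisfies $(\kappa_2/\kappa_1)e^{d\tau}\le1+\eta$.

Let $t_0$ be the supremum of the $t\le\tau$ such that $0<M_1<YM_2$ on $[0,t]$. It is positive. By Lemma \ref{lem:cone}, $\wt W$ is decreasing on $[0,\ell_1(t_0)]$. So on $[0,t_0]$,
\[
(\rho_2-1)M_2-(\rho_1-1)M_1=\wt W\circ\ell_2-\wt W\circ\ell_1\ge0,
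\]
which gives $y\le(\kappa_2/\kappa_1)e^{d\tau}\le1+\eta<Y$. If $t_0<\tau$, it follows that $M_1(t_0)=0$, as required.

Suppose instead that $t_0=\tau$. Then $M_2$ is positive and decreasing on $[0,\tau]$, and by \eqref{eq:H},
\begin{equation}\label{eq:Hneg}
H'=[p_1(y-1)-d]M_2\le-\tfrac34d\,M_2 .
\end{equation}
Put $J(t)=\int_{\varphi(t)}^tM_2$ and $P(u)=\int_0^u\omega H$. Dividing \eqref{eq:main} by $\rho_2$ gives
\[
J'=\varphi'\,\eps_1(\varphi)H(\varphi)+p_2\ell_2'J .
\]
Since $J(0)=0$ and $\ell_2=\ell_1\circ\varphi$, integration gives $P(\varphi(t))=e^{-p_2\ell_2(t)}J(t)$. For $u\in I$, therefore,
\[
0<P(u)\le J(\varphi^{-1}(u))\le[\varphi^{-1}(u)-u]\,M_2(u).
\]
With \eqref{eq:window} and \eqref{eq:Hneg}, this yields $H'(u)\le-P(u)/(\eps_0u^2)$. The function $r(u)=\eps_0uH(u)/P(u)$ is $C^1$ on $I$ and satisfies
\[
ur'=r+\frac{\eps_0u^2H'}{P}-\frac{\omega}{\eps_0}r^2\le r-1-\frac{r^2}{2}=-\frac{1+(r-1)^2}{2}.
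\]
Thus $\arctan(r-1)$ falls by at least $7/2$ across $I$. This is impossible because $7/2>\pi$. \hfill$\blacksquare$

\begin{lemma}\label{lem:shoot}
For every $\kappa_2>0$ and $\tau>0$, there is $\kappa_1\in(\kappa_2/Y,\kappa_2)$ such that $M_2/2<M_1<YM_2$ on $[0,\tau)$ and $M_1(\tau)=M_2(\tau)/2>0$.
\end{lemma}

\noindent\textit{Proof.} For $\kappa_1\in[\kappa_2/Y,\kappa_2)$ we have $y(0)\in(1,Y]$. Let $\sigma\in[0,\infty]$ be the first point at which $M_1=M_2/2$ or $M_1=YM_2$. Up to and including $\sigma$, we have $M_2/2\le M_1\le YM_2$, which forces $M_2\ge0$ and $M_1\ge0$. So Lemma \ref{lem:cone}(b) applies there. Define two disjoint subsets of $[\kappa_2/Y,\kappa_2)$:
\[
\mathcal A=\{\sigma<\tau,\ y(\sigma)=\tfrac12\},\qquad
\mathcal B=\{\sigma>\tau\}\cup\{\sigma<\infty,\ y(\sigma)=Y\}.
\]

Both are relatively open. If $\kappa_1\in\mathcal A$, then $y'(\sigma)<0$. So there is $\sigma'\in(\sigma,\tau)$ with $y(\sigma')<1/2$, and with $M_2>0$ and $y<Y$ on $[0,\sigma']$. By Lemma \ref{lem:solve}, these strict inequalities persist for nearby parameters, which therefore lie in $\mathcal A$. If $y(\sigma)=Y$, then $y'(\sigma)>0$, and the same argument applies with the two boundaries exchanged. The condition $\sigma>\tau$ consists of strict inequalities on a compact interval, so it also persists.

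Lemma \ref{lem:exit} shows that $\mathcal A$ is nonempty, and $\mathcal B$ contains $\kappa_2/Y$. Since the parameter interval is connected, some $\kappa_1$ lies in neither set. For this value, $\sigma=\tau$ and $y(\tau)=1/2$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:reserve}}

(i) Suppose there are two distinct elements, labeled as in Lemma \ref{lem:link}(c). Since $W(t_j)=R_{N_j}$, we have $t_2\le t_1$. Also $M_2(t_2)=0$ and $M_1(t_2)\ge0$. By \eqref{eq:level},
\[
\wt W(\ell_2(t_2))=W(t_2)\le\wt W(\ell_1(t_2)).
\]
This is impossible, because $\ell_2(t_2)<\ell_1(t_2)$ and $\wt W$ is strictly decreasing.

(ii) Put $\kappa_2=\Lambda$ and choose $\tau\in(0,\ell_2(\infty))$. Take $\kappa_1\in(\Lambda-1,\Lambda)$ for which Lemma \ref{lem:exit} applies, and let $t_1<\tau$ be the zero of $M_1$ that it provides. Put $z_1=\ell_1(t_1)$. Since $z_1\le t_1<\ell_2(\infty)$, we can define $t^*=\ell_2^{-1}(z_1)$. Then $\varphi(t^*)=t_1<t^*$. By Lemma \ref{lem:cone}, $\wt w>0$ on $[0,z_1]$ and $M_2>0$ on $[0,t^*]$. Hence $\wt M_2>0$ on $[0,z_1]$.

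Choose $z_2\in(z_1,\ell_2(\infty))$. Redefine $\wt W$ on $(z_1,z_2]$ so that it is $C^1$ on $[0,z_2]$, with $\wt w>0$ and
\[
\int_{z_1}^{z_2}e^{-p_2z}\,\wt w(z)\,dz=e^{-p_2z_1}\wt M_2(z_1).
\]
Continue $\wt B_2$ so that $(\wt W,\wt B_2)$ is a bidding pair for $N_2$. By \eqref{eq:pair}, $\wt M_2\ge0$ on $[0,z_2]$ and $\wt M_2(z_2)=0$.

Put $t_2=\ell_2^{-1}(z_2)$, and let $(W,B_2)$ on $[0,t_2]$ be the linked pair. It is unchanged on $[0,t^*]$, so the pairs for $N_1$ remain linked on $[0,t_1]$. By \eqref{eq:slope}, $w>0$ on $[0,t_2]$. Moreover, $M_j(t_j)=\wt M_j(z_j)=0$ for $j=1,2$.

Set $V(\alpha)=W(-\log\alpha)$ on $[e^{-t_2},1]$ and $\wt V(\alpha)=\wt W(-\log\alpha)$ on $[e^{-z_2},1]$. Extend both to $[0,1]$ along their tangent lines. Add a common constant to all values and bids so that values are nonnegative. Both functions then satisfy T(i). Conditions \eqref{eq:eqm} hold with zero entry costs, with thresholds $t_j$ and $z_j$ respectively, and with reserves $R_{N_j}=W(t_j)$. Since $t_1<t_2$, we have $R_{N_1}>R_{N_2}$.

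By Lemma \ref{lem:link}(b), the structures are observationally equivalent and $s_{N_j}/\wt s_{N_j}=x_j>\Lambda$. By \eqref{eq:level}, the ratio of the winner's surpluses at a given price above the reserve is $\rho_j\ge x_j>\Lambda$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:second}}

The data identify the distribution of the number of active bidders $N^{\rm act}$, including its mass at zero. Given $N$, this number is binomial with success probability $1-\alpha^*$. Hence
\[
G(z)=\mathbb E\,z^{N^{\rm act}}=g\big(\alpha^*+(1-\alpha^*)z\big),\qquad\text{where } g(u)=\mathbb E\,u^N .
\]
Since $N\ge1$, we have $g(0)=0$, and $g(u)>0$ for all $u>0$. The largest real root of $G$ is therefore $-\alpha^*/(1-\alpha^*)$. This identifies $\alpha^*$ and then $g$.

Some $n\ge2$ has $\mathbb P(N^{\rm act}=n)>0$. Given this event, the distribution function of the price at $v\ge R$ is $nu^{n-1}-(n-1)u^n$, where $u=[F(v)-\alpha^*]/(1-\alpha^*)$. This is strictly increasing in $u\in[0,1]$, so $F$ is identified above $R$. \hfill$\blacksquare$

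\subsection*{Proof of Theorem \ref{th:example}}

\textit{Step 1: thresholds.} Let $0<\kappa_2<\Lambda-1$. The function $C_2$ increases from $x_2<\Lambda$ to infinity, so $C_2(t_2)=\Lambda$ defines a number $t_2>0$. Choose $\kappa_1$ by Lemma \ref{lem:shoot} with $\tau=t_2$, and define $t_1>0$ by $C_1(t_1)=\Lambda$. Put
\[
z_0=\ell_1(t_2),\qquad z_1=\ell_1(t_1),\qquad q_0=e^{-p_1z_0},\qquad q_1=e^{-p_1z_1}.
\]

Let $\kappa_2\to0$, and write $\asymp$ for equality up to factors bounded away from zero and infinity. We have $\kappa_1\asymp\kappa_2$ and
\[
\kappa_je^{N_jt_j}=\rho_j(t_j)-1\longrightarrow\Lambda^{N_j/k_j}-1>0 .
\]
Thus $e^{-t_j}\asymp\kappa_2^{1/N_j}$. By \eqref{eq:ell}, $q_1\asymp e^{-p_1t_1}\asymp\kappa_2^{p_1/N_1}$, while $q_0\ge e^{-p_1t_2}\asymp\kappa_2^{p_1/N_2}$. Consequently,
\[
t_1-t_2\to\infty,\qquad \frac{q_1}{q_0}\to0,\qquad \frac{e^{-p_2t_2}}{q_1}\asymp\kappa_2^{1/N_1-1/N_2}\to0 .
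\]
Fix $\kappa_2$ so small that $t_1>t_2$,
\begin{equation}\label{eq:room}
\frac{2\Lambda e^{-p_2t_2}}{q_1}<1<\frac{q_0}{q_0-q_1}<2,
\end{equation}
and $(\Lambda/x_j)^{N_j/k_j}>\sqrt\Lambda$ for $j=1,2$. The last requirement can be met because $N_j/k_j>1/2$.

\medskip
\noindent\textit{Step 2: the upper types.} Take the solution from Lemma \ref{lem:solve}. By Lemmas \ref{lem:shoot} and \ref{lem:cone}, $w>0$ on $[0,t_2]$ and $\wt w>0$ on $[0,z_0]$. Add a common constant to all values and bids so that $B_2(t_2)=0$. With $\mu=M_1(t_2)>0$, we then have
\[
W(t_2)=M_2(t_2)=2\mu,\qquad \wt B_1(z_0)=B_1(t_2)=\mu,\qquad \wt W(z_0)=[1+\rho_1(t_2)]\mu>2\mu .
\]
Define
\[
c=2\mu e^{-p_2t_2},\qquad \wt c=\Lambda c .
\]
The pair $(W,B_2)$ satisfies \eqref{eq:eqm} with threshold $t_2$, reserve zero and cost $c$. By \eqref{eq:level} and \eqref{eq:ell}, the linked pair satisfies \eqref{eq:eqm} with threshold $\ell_2(t_2)<z_0$, reserve zero and cost $C_2(t_2)c=\wt c$. These statements do not involve $W$ beyond $t_2$ or $\wt W$ beyond $z_0$.

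\medskip
\noindent\textit{Step 3: the remaining entrants at $N_1$.} By \eqref{eq:room},
\begin{equation}\label{eq:between}
\frac{\wt c}{q_1}<\frac{q_0\mu}{q_0-q_1}<\wt W(z_0).
\end{equation}
Consider the $C^1$ functions on $[z_0,z_1]$ that have a strictly negative derivative, agree with $\wt W$ in value and slope at $z_0$, and equal $\wt c/q_1$ at $z_1$. They form a convex set. For either endpoint value, the set contains functions that stay arbitrarily close to that value outside an arbitrarily short interval. Their averages with respect to the probability density $p_1e^{-p_1z}/(q_0-q_1)$ therefore cover the open interval between the endpoint values. By \eqref{eq:between}, we can redefine $\wt W$ on $[z_0,z_1]$ as one of these functions with
\[
\int_{z_0}^{z_1}p_1e^{-p_1z}\,\wt W(z)\,dz=q_0\mu .
\]
Continue $\wt B_1$ so that $(\wt W,\wt B_1)$ is a bidding pair for $N_1$ on $[0,z_1]$. By \eqref{eq:pair},
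\[
q_1\wt B_1(z_1)=q_0\wt B_1(z_0)-q_0\mu=0,\qquad\text{and so}\qquad q_1\wt M_1(z_1)=\wt c .
\]
This pair thus satisfies \eqref{eq:eqm} with threshold $z_1$, reserve zero and cost $\wt c$. Since $e^{-p_1z}\wt M_1(z)$ decreases to $\wt c$, we have $\wt M_1>0$ on $[0,z_1]$.

Let $(W,B_1)$ on $[0,t_1]$ be the linked pair. It is unchanged on $[0,t_2]$. By \eqref{eq:level} and \eqref{eq:slope}, $M_1>0$ and $w>0$ on $[0,t_1]$. Also $B_1(t_1)=0$ and $e^{-p_1t_1}M_1(t_1)=\wt c/C_1(t_1)=c$. So this pair satisfies \eqref{eq:eqm} with threshold $t_1$, reserve zero and cost $c$.

\medskip
\noindent\textit{Step 4: the two structures.} Set $V(\alpha)=W(-\log\alpha)$ on $[e^{-t_1},1]$ and $\wt V(\alpha)=\wt W(-\log\alpha)$ on $[e^{-z_1},1]$. Both functions are positive and $C^1$, with positive derivatives. Extend them to $C^1$ functions on $[0,1]$ with positive derivatives and $V(0)=\wt V(0)=0$. Each then satisfies T(i).

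By Steps 2 and 3 and the converse noted after \eqref{eq:eqm}, the structures with quantile functions $V$ and $\wt V$, reserve zero, and costs $c$ and $\wt c$ satisfy Assumption E. Their equilibrium pairs are linked at both counts, with thresholds $t_j$ and $\ell_j(t_j)$. By Lemma \ref{lem:link}(b), they generate the same price distributions. Finally, by \eqref{eq:ell}, the ratio of the no-sale probabilities at $N_j$ is
\[
e^{N_j(t_j-\ell_j(t_j))}=\frac{\rho_j(t_j)}{x_j}=\left(\frac{\Lambda}{x_j}\right)^{N_j/k_j}>\sqrt\Lambda .
\]
\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:when}}

By Lemma \ref{lem:link}, $0<\kappa_1<\kappa_2$ and $C_1(t_1)=\wt c/c=C_2(t_2)$, where
\[
C_j(t_j)=x_j\left(\frac{1+\kappa_je^{N_jt_j}}{1+\kappa_j}\right)^{2-1/N_j}.
\]
The fraction exceeds one and is increasing in $\kappa_j$ and in $N_jt_j$. If $N_1t_1\le N_2t_2$, then the leading factor, the fraction and the exponent would all be smaller for $j=1$. Hence
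\begin{equation}\label{eq:order}
N_1t_1>N_2t_2 .
\end{equation}
Since $s_{N_j}=1-e^{-N_jt_j}$, this says $s_{N_1}>s_{N_2}$. It follows that $\wt s_{N_1}=s_{N_1}/x_1>s_{N_2}/x_2=\wt s_{N_2}$.

By \eqref{eq:order}, $t_1>t_2$, so $\wt W(\ell_1(t_1))<\wt W(\ell_1(t_2))$. Using \eqref{eq:eqm}, \eqref{eq:level} and $B_1(t_2)\ge R$,
\begin{align*}
\rho_1(t_1)\,c\,e^{p_1t_1}=\wt W(\ell_1(t_1))-R
&<B_1(t_2)-R+\rho_1(t_2)M_1(t_2)\\
&\le\rho_1(t_2)[W(t_2)-R]=\rho_1(t_2)\,c\,e^{p_2t_2}.
\end{align*}
Take logarithms and use $(\log\rho_1)'=N_1\eps_1\ge N_1\eps_1(0)$. This gives
\[
N_1\eps_1(0)(t_1-t_2)<p_2t_2-p_1t_1 .
\]
By \eqref{eq:order}, the left side exceeds $\eps_1(0)(N_2-N_1)t_2$, and the right side is less than $(N_2-N_1)t_2/N_1$. Therefore $1-1/x_1=\eps_1(0)<1/N_1$, that is,
\[
1<\frac{s_{N_1}}{\wt s_{N_1}}=x_1<\frac{N_1}{N_1-1}.
\]

By Lemma \ref{lem:scalar}, two distinct elements have different highest values. The true structure is then one of $S$ and $\wt S$ above, and in either case its sale probability is lower at $N_2$. This proves point identification when $s_{N_2}\ge s_{N_1}$.

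For the last claim, put $v_j=V(\alpha_{N_j}^*)$. By \eqref{eq:entry}, $R<v_1<v_2$ and
\[
1-s_{N_j}=\frac{c\,F(v_j)}{v_j-R}=c\left[\frac{F(R)}{v_j-R}+\frac{F(v_j)-F(R)}{v_j-R}\right].
\]
If $R\ge\underline v$ and the density is nonincreasing on $[R,\bar v]$, both terms in brackets are nonincreasing in $v_j$. Hence $s_{N_2}\ge s_{N_1}$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Athey and Haile(2002)]{ah2002}
Athey, S. and Haile, P.~A. (2002). Identification of standard auction models. \emph{Econometrica}, 70:2107--2140.

\bibitem[Gentry and Li(2014)]{gl2014}
Gentry, M. and Li, T. (2014). Identification in auctions with selective entry. \emph{Econometrica}, 82:315--344.

\bibitem[Guerre and Luo(2019)]{guerreluo}
Guerre, E. and Luo, Y. (2019). Nonparametric identification of first-price auction with unobserved competition: A density discontinuity framework. arXiv:1908.05476, version of May 2026.

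\bibitem[Guerre et~al.(2000)]{gpv2000}
Guerre, E., Perrigne, I., and Vuong, Q. (2000). Optimal nonparametric estimation of first-price auctions. \emph{Econometrica}, 68:525--574.

\bibitem[Guerre et~al.(2009)]{gpv2009}
Guerre, E., Perrigne, I., and Vuong, Q. (2009). Nonparametric identification of risk aversion in first-price auctions under exclusion restrictions. \emph{Econometrica}, 77:1193--1227.

\bibitem[Hartman(1964)]{hartman1964}
Hartman, P. (1964). \emph{Ordinary Differential Equations}. Wiley, New York.

\bibitem[Kuczma(1968)]{kuczma1968}
Kuczma, M. (1968). \emph{Functional Equations in a Single Variable}. PWN, Warsaw.

\bibitem[Ma et~al.(2025)]{mmx2025}
Ma, J., Marmer, V., and Xu, P. (2025). Managing procurement auction failure: Bid requirements or reserve prices? arXiv:2503.03996, version of July 2026.

\bibitem[Marmer et~al.(2013)]{msx2013}
Marmer, V., Shneyerov, A., and Xu, P. (2013). What model for entry in first-price auctions? A nonparametric approach. \emph{Journal of Econometrics}, 176:46--58.

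\bibitem[Menezes and Monteiro(2000)]{mm2000}
Menezes, F.~M. and Monteiro, P.~K. (2000). Auctions with endogenous participation. \emph{Review of Economic Design}, 5:71--89.

\bibitem[Qi(2025)]{qi2025}
Qi, T. (2025). Identification in auctions with truncated transaction prices. arXiv:2510.04464. Theorem numbers refer to the version dated November 2026.

\bibitem[Riley and Samuelson(1981)]{rs1981}
Riley, J.~G. and Samuelson, W.~F. (1981). Optimal auctions. \emph{American Economic Review}, 71:381--392.

\bibitem[Samuelson(1985)]{samuelson1985}
Samuelson, W.~F. (1985). Competitive bidding with entry costs. \emph{Economics Letters}, 17:53--57.

\bibitem[Shneyerov and Wong(2011)]{sw2011}
Shneyerov, A. and Wong, A. C.~L. (2011). Identification in first-price and Dutch auctions when the number of potential bidders is unobservable. \emph{Games and Economic Behavior}, 72:574--582.

\bibitem[Xu(2013)]{xu2013}
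Xu, P. (2013). Nonparametric estimation of entry cost in first-price procurement auctions. \emph{Journal of Applied Econometrics}, 28:1046--1065.

\end{thebibliography}

\end{document}
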